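\documentclass{amsart}
\usepackage{amssymb,mathrsfs,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tria}{{\mathcal T}}
\newcommand{\bbT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lis}{\cL\mathrm{is}}
\newcommand{\Ss}{\mathscr S}
\newcommand{\RT}{\mathscr R}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\NN}{\mathscr N}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\gen}{\mathfrak g}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\ran}{ran}
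\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[A sparse preconditioner for the EFIE]{Operator preconditioning of the EFIE on closed surfaces: a sparse matrix suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An explicit sparse matrix is shown to be a uniform preconditioner for stable Galerkin discretizations of the electric field integral equation on a closed Lipschitz polyhedral surface. The trial spaces are Raviart--Thomas (RWG) spaces of any fixed degree on shape regular, arbitrarily graded meshes. The preconditioner involves no integral operator, dual mesh, mesh hierarchy or linear solve. For a fixed wavenumber, the spectral condition number and the number of GMRES iterations in the energy scalar product are bounded independently of the mesh. On surfaces of genus zero, both bounds persist as the wavenumber tends to zero. For Euclidean GMRES, the iteration bound has an additional logarithmic term. The results for a fixed wavenumber extend to the PMCHWT equation.
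\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is operator, or Calder\'on, preconditioning \cite{Hip06} of the electric field integral equation (EFIE).

Let $\Gamma$ be the connected boundary of a bounded Lipschitz polyhedron in $\R^3$. Let $(\RT_\tria)_{\tria\in\bbT}$ be the Raviart--Thomas spaces of some fixed degree on a family of conforming, uniformly shape regular triangulations of $\Gamma$. For a wavenumber $k\in(0,\bar k]$, with $\bar k$ fixed, the EFIE is given by the form
\begin{equation}\label{efie}
a_k(u,v):=k^{-1}\langle V_k\dv u,\dv v\rangle-k\langle V_ku,v\rangle,
\end{equation}
where $V_k$ is the integral operator with kernel $e^{ik|x-y|}/(4\pi|x-y|)$. Its energy space is $X=H^{-1/2}(\dv;\Gamma)$, with norm
\begin{equation}\label{norm}
\|u\|_{X_k}^2:=k^{-1}\langle V_0\dv u,\dv u\rangle+k\langle V_0u,u\rangle .
\end{equation}
Restriction of $a_k$ gives an operator $A_\tria\colon\RT_\tria\to\RT_\tria'$. Its matrix $\bm A_\tria$ becomes ill-conditioned both under mesh refinement and for $k\to0$.

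For scalar operators, Stevenson and van Veneti\"e \cite{SvV21} reduced operator preconditioning to an operator of opposite order on the \emph{same} trial space and two diagonal scalings. They need no dual mesh, no inverse of a non-diagonal matrix and no condition on the grading. We ask how far such a reduction can go for the EFIE. It turns out that here the opposite order operator can be dropped as well.

In the lowest order case, with the Rao--Wilton--Glisson (RWG) basis normalized to unit flux, our preconditioner is
\begin{equation}\label{Jmatrix}
\bm J_\tria=\bm W_\tria+\diag(kh_e)+\bm\Lambda_\tria\diag\big((kh_z)^{-1}\big)\bm\Lambda_\tria^\top .
\end{equation}
Here $\bm\Lambda_\tria$ is the signed incidence matrix of edges $e$ and vertices $z$, and $h_e$, $h_z$ are local mesh sizes. The skew-symmetric matrix $\bm W_\tria$ depends only on the connectivity of the mesh. If $e\ne e'$ meet in a vertex $z$ of valence $m_z$, and $e$ is the $j$th edge after $e'$ in counterclockwise order, then
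\begin{equation}\label{Wmatrix}
(\bm W_\tria)_{ee'}=(\bm\Lambda_\tria)_{ez}(\bm\Lambda_\tria)_{e'z}\Big(\frac12-\frac j{m_z}\Big).
\end{equation}
All other entries vanish. For an edge whose end points have valence six, the row of $\bm J_\tria$ has at most eleven nonzero entries.

To state the results, set $\beta:=1$ when $\Gamma$ has genus zero, and $\beta:=\max(1,k^{-1})$ otherwise. Suppose that $A_\tria$ is invertible, and let $\alpha:=\max(1,\|A_\tria^{-1}\|)$ be its stability constant in the norm \eqref{norm}. For every fixed degree, with constants independent of $\tria\in\bbT$ and $k\in(0,\bar k]$, we prove the following.
\begin{itemize}
\item The sparse matrix $\bm J_\tria$ represents an isomorphism $J_\tria\colon\RT_\tria'\to\RT_\tria$ with $\|J_\tria\|\lesssim1$ and $\|J_\tria^{-1}\|\lesssim\beta$ (Theorem~\ref{thm:main}). Hence the spectral condition number of $\bm J_\tria\bm A_\tria$ is $\mathcal O(\alpha\beta)$.
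\item GMRES for $\bm J_\tria\bm A_\tria$ reduces the error in the norm \eqref{norm} by a factor $\epsilon\le\frac12$ within $\mathcal O(\log(\alpha\beta/\epsilon))$ iterations when it uses the energy scalar product. With the Euclidean scalar product, $\mathcal O(\log(\alpha/\epsilon)+|\log(kh_{\min})|)$ iterations suffice (Theorem~\ref{thm:efie}).
\end{itemize}
It is known that $\alpha$ is bounded on all sufficiently fine meshes when $k$ is fixed and $k^2$ is not an interior Maxwell eigenvalue \cite{HS02,BH03}. For small $k$ we will see that $\alpha\le2$ on every mesh. At a fixed frequency, the same bounds hold for every form that satisfies a generalized G{\aa}rding inequality with respect to a Hodge-type splitting (Theorem~\ref{thm:garding}). This includes the PMCHWT equation for a homogeneous dielectric.

The following heuristic, which is not used in the proofs, shows why a local operator can be enough. On the plane, consider the transverse and the longitudinal wave with spatial frequency $s\gg k$. On this pair, the EFIE and a local operator like \eqref{Jmatrix} act roughly as
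\[
\frac12\begin{pmatrix}-k/s&0\\0&s/k\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}s^2h/k&c\\-c&kh\end{pmatrix}.
\]
The factor $c$ comes from a discrete rotation over a right angle. It is close to one for $sh\ll1$, and may vanish for $sh\eqsim1$. The product has the eigenvalues $\pm\frac12\sqrt{c^2+s^2h^2}$, which are of order one at all frequencies that the mesh carries. So the symmetric terms in \eqref{Jmatrix} remove the spurious zeros of $c$, much as Wilson's term does for the lattice Dirac operator.

Calder\'on preconditioning of the EFIE was analyzed by Christiansen and N\'ed\'elec \cite{CN02}. They showed that the natural duality pairing is unstable on $\RT_\tria\times\RT_\tria$, and worked around this by solving sparse auxiliary systems. The method that has become standard \cite{A08} discretizes the EFIE a second time, in the Buffa--Christiansen space \cite{BC07} on the barycentric refinement, and inverts a mixed Gram matrix. An explicit dual basis of higher order was recently given for splines \cite{HEAA26}. For the PMCHWT equation, Gram matrices that involve the dual space have also been used as preconditioners by themselves \cite{NN12}. Methods that avoid the dual mesh require global solves \cite{AAE19,FB21,MZLC26} or a hierarchy of meshes \cite{HM12}. Mesh-independent convergence of GMRES in the energy scalar product was recently established for the Buffa--Christiansen preconditioner on sufficiently fine meshes \cite{NCL26}. We know of no earlier result in which multiplication by a sparse matrix preconditions the EFIE uniformly.

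Both parts of \eqref{Jmatrix} have appeared before, for other purposes. The weights in \eqref{Wmatrix} are the equal-weight case of those that Thuburn, Ringler, Skamarock and Klemp \cite{TRSK09} derived for the Coriolis term in geophysical flows, and the commutation property \eqref{commute} below goes back to that work. The same numbers occur in the Buffa--Christiansen functions. The symmetric part is the additive form of Hiptmair's hybrid smoother \cite{Hip98}, and diagonal corrections for oscillating components are also used in \cite{SvV20a,SvV20b}. Our contribution is that the \emph{sum} of the two parts is a uniform isomorphism, with enough structure to make GMRES converge uniformly.

\subsection{Notation}
We write $\lambda\lesssim\mu$ when $\lambda\le c\mu$ for a constant $c$ that depends only on $\Gamma$, the shape regularity, the polynomial degree, $\bar k$, and the constants in the choice of bases and local mesh sizes in Sect.~\ref{sec:construction}. The symbols $\gtrsim$ and $\eqsim$, and the word `uniform', are used accordingly.

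The bounded linear maps between two normed spaces are denoted by $\cL(\cdot,\cdot)$, and the boundedly invertible ones by $\Lis(\cdot,\cdot)$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the scalar product and norm of $L_2(\Gamma)$, and $\|\cdot\|_s$ is the norm of $H^s(\Gamma)$ for $|s|\le1$. Vector fields are treated componentwise in $\R^3$. Functionals and operators carry the induced norms. For an invertible matrix $\bm G$, the spectral condition number $\kappa_S(\bm G)$ is the quotient of the largest and the smallest modulus of its eigenvalues.

\section{Construction of $J_\tria$ in the polyhedral case}\label{sec:construction}
Let $\Gamma$ be as in the introduction, with genus $\gen$ and exterior unit normal $n$. In this section the scalars are real. We set $H^{1/2}(\Gamma):=[L_2(\Gamma),H^1(\Gamma)]_{1/2,2}$ and $H^{-s}(\Gamma):=H^s(\Gamma)'$. Let $\nabla$ be the surface gradient, $-\dv$ its adjoint, and $\curl\varphi:=\nabla\varphi\times n$. The space $H(\dv;\Gamma)$ consists of the tangential fields in $L_2(\Gamma)^3$ with divergence in $L_2(\Gamma)$. The skew-symmetric form $b(u,v):=\langle u\times n,v\rangle$ satisfies
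\begin{equation}\label{parts}
b(\curl\varphi,v)=\langle\varphi,\dv v\rangle\qquad(\varphi\in H^1(\Gamma),\ v\in H(\dv;\Gamma)).
\end{equation}

We use three standard facts, which hold on the boundary of any bounded Lipschitz domain. First, $V_0\in\Lis(H^{-1/2}(\Gamma),H^{1/2}(\Gamma))$ is symmetric and coercive \cite{McL00}. We therefore equip $H^{-1/2}(\Gamma)$ with the scalar product $(\cdot,\cdot)_{-1/2}:=\langle V_0\cdot,\cdot\rangle$. The trace space $X$ contains $H(\dv;\Gamma)$ and is regarded as a subspace of $H^{-1/2}(\Gamma)^3$. We write $\|\cdot\|_X$ for the norm \eqref{norm} with $k=1$. The other two facts are \cite{BCS02,BH03}
\begin{align}
\|\curl\varphi\|_{-1/2}&\lesssim\|\varphi\|_{1/2}&&(\varphi\in H^1(\Gamma)),\label{curlbound}\\
|b(u,v)|&\lesssim\|u\|_X\|v\|_X&&(u,v\in H(\dv;\Gamma)).\label{bbound}
\end{align}

Let $\bbT$ be a family of conforming partitions of $\Gamma$ into uniformly shape regular flat triangles. Then the valences $m_z$ of the vertices are uniformly bounded, and triangles that touch have comparable diameters. Let $h$ be the piecewise constant function with $h|_T=h_T:=\operatorname{diam}T$, and $h_{\min}$ its minimum. The union $\omega_z$ of the triangles at a vertex $z$ is a topological disc, whose diameter we call $h_z$. The hat function at $z$ is $\lambda_z$, and $\omega_T$ is the union of the $\omega_z$ over the vertices of $T$.

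For a fixed $\ell\ge1$, we consider
\begin{align*}
\Ss_\tria&:=\{\phi\in H^1(\Gamma):\phi|_T\in\cP_\ell\ (T\in\tria)\},\\
\RT_\tria&:=\{v\in H(\dv;\Gamma):v|_T\in\cP_{\ell-1}^2+x\cP_{\ell-1}\ (T\in\tria)\},\\
\QQ_\tria&:=\{g\in L_2(\Gamma):g|_T\in\cP_{\ell-1}\ (T\in\tria)\},
\end{align*}
so that $\curl\Ss_\tria\subset\RT_\tria$ and $\dv\RT_\tria\subset\QQ_\tria$. The space $\RT_\tria$ is equipped with $\|\cdot\|_{X_k}$, and $E_\tria\colon\RT_\tria\to\RT_\tria'$ is the corresponding Riesz isometry. We often drop the index $\tria$.

Let $\{\phi_\nu\}$ be the nodal basis of $\Ss$. Let $\{\xi_\mu\}$ be one of the usual bases of $\RT$, with each function supported on one triangle or on two adjacent ones, and scaled such that
\[
\Big\|\sum_\mu c_\mu\xi_\mu\Big\|_{L_2(T)}^2\eqsim\sum_{\{\mu:\,T\subset\supp\xi_\mu\}}c_\mu^2\qquad(T\in\tria).
\]
Let $h_\nu$ and $h_\mu$ be any numbers that are uniformly comparable to the diameters of $\supp\phi_\nu$ and $\supp\xi_\mu$.

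For an oriented edge $e$, let $T_e^+$ and $T_e^-$ be the triangles on its left and right, as seen from the exterior. The RWG function $\psi_e\in\RT$ is the lowest order Raviart--Thomas field with unit flux from $T_e^+$ to $T_e^-$, and zero flux through all other edges. It changes sign when $e$ is reversed, and $\|\psi_e\|\eqsim1$. With $\delta_T$ the indicator function of $T$ divided by $|T|$, we have $\dv\psi_e=\delta_{T_e^+}-\delta_{T_e^-}$. If $e$ runs from $z$ to $z'$, then the flux of $\curl\phi$ through $e$ is $\phi(z')-\phi(z)$.

The next two lemmas are of a standard kind, cf.~\cite{GHS05} for the first. We include the proofs to show that the grading plays no role.

\begin{lemma}\label{lem:inverse}
For $\phi\in\Ss$, $v\in\RT$ and $g\in\QQ$,
\begin{align}
\|\phi\|_{1/2}&\lesssim\|h^{-1/2}\phi\|,&\|\dv v\|_{-1/2}&\lesssim\|h^{-1/2}v\|,\label{inv1}\\
\|h^{1/2}g\|&\lesssim\|g\|_{-1/2},&\|h^{1/2}v\|&\lesssim\|v\|_{-1/2}.\label{inv2}
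\end{align}
\end{lemma}
\begin{proof}
For $\phi=\sum d_\nu\phi_\nu$ we have $\|\phi\|^2\lesssim\sum h_\nu^2d_\nu^2$ and $\|\phi\|_1^2\lesssim\sum d_\nu^2$. For $v=\sum c_\mu\xi_\mu$ we have $\|\dv v\|_{-1}^2\lesssim\sum c_\mu^2$ and $\|\dv v\|^2\lesssim\sum h_\mu^{-2}c_\mu^2$. Interpolation between weighted $\ell_2$-spaces gives \eqref{inv1}.

Let $\theta_T$ be the product of the barycentric coordinates of $T$, extended by zero. For any possibly discontinuous piecewise polynomial $g$ of degree at most $\ell$, scalar or vector-valued, put $\tilde g:=\sum_Th_T\theta_Tg$. Then $\|\tilde g\|\lesssim\|hg\|$ and $\|\tilde g\|_1\lesssim\|g\|$, so that $\|\tilde g\|_{1/2}\lesssim\|h^{1/2}g\|$ by the same interpolation. Now \eqref{inv2} follows from $\|h^{1/2}g\|^2\lesssim\langle g,\tilde g\rangle$.
\end{proof}

At a vertex $z$, we number the edges $e_1,\dots,e_{m_z}$ counterclockwise and orient them away from $z$. Indices are taken modulo $m_z$, and $T_i$ is the triangle between $e_i$ and $e_{i+1}$. Thus $\dv\psi_{e_i}=\delta_{T_i}-\delta_{T_{i-1}}$.

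\begin{lemma}\label{lem:patch}
Let $z$ be a vertex.
\begin{enumerate}
\item[(a)] For $g\in\QQ$ with support in $\omega_z$ and mean zero, there is an $r\in\RT$, linear in $g$ and supported in $\omega_z$, with $\dv r=g$ and $\|r\|\lesssim h_z\|g\|$.
\item[(b)] For $v\in\RT$ there is a $p\in\Ss$ with $\|v-\curl p\|_{L_2(\omega_z)}\lesssim h_z\|\dv v\|_{L_2(\omega_z)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $r_0:=\sum_ic_i\psi_{e_i}$ with $c_i:=-\sum_{1\le j<i}\int_{T_j}g$. Then $\|r_0\|\lesssim h_z\|g\|$, and $g-\dv r_0$ has mean zero on each triangle. On the reference triangle, the divergence maps the Raviart--Thomas fields with zero normal trace onto the polynomials in $\cP_{\ell-1}$ with mean zero. A fixed right inverse and the Piola transformation give $r-r_0$.

(b) Put $c:=\int_{\omega_z}\dv v$, so that $|c|\lesssim h_z\|\dv v\|_{L_2(\omega_z)}$. Take an edge $e\subset\partial\omega_z$ with $\omega_z$ on its left, and apply (a) to the restriction of $\dv(v-c\psi_e)$ to $\omega_z$. The field $v-c\psi_e-r$ is divergence-free on the disc $\omega_z$. There it is the $\curl$ of a continuous piecewise polynomial of degree $\ell$, which we extend to a $p\in\Ss$.
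\end{proof}

\subsection{Operator preconditioning on a self-dual space}
For any $A_\tria\in\Lis(\RT,\RT')$ and $J_\tria\in\Lis(\RT',\RT)$, the matrices with respect to $\{\xi_\mu\}$ and its dual basis satisfy
\begin{equation}\label{kappa}
\kappa_S(\bm J_\tria\bm A_\tria)\le\|J_\tria\|\,\|J_\tria^{-1}\|\,\|A_\tria\|\,\|A_\tria^{-1}\|.
\end{equation}
The same holds for complex $A_\tria$, because complexification does not change the norms of $J_\tria$ and $J_\tria^{-1}$. Neither symmetry nor coercivity of $J_\tria$ is needed for \eqref{kappa}. This matters because the local, skew-symmetric form $b$ identifies $X$ with its dual \cite{BCS02}.

\subsubsection{Why the Gram matrix does not help}
The first candidate for $J_\tria$ is the inverse of the map $u\mapsto b(u,\cdot)$ from $\RT$ to $\RT'$. This map is not uniformly boundedly invertible, even on quasi-uniform meshes \cite{CN02}. Its matrix is skew-symmetric, so there is also no evident way to lump it as in \cite{SvV21}. Instead we construct $J_\tria$ directly, and never represent its inverse.

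\subsection{Constructing a sparse $J_\tria$}
For a vertex $z$, let $(w^z_j)_{j\in\mathbb Z}$ be the $m_z$-periodic sequence with
\[
w^z_0:=0,\qquad w_j^z:=\tfrac12-\tfrac j{m_z}\quad(0<j<m_z).
\]
We define $J_\tria:=W_\tria+L_\tria$, where for $f\in\RT'$,
\begin{align}
W_\tria f&:=\sum_z\sum_{i,j=1}^{m_z}w^z_{i-j}\,f(\psi_{e_j})\,\psi_{e_i},\label{defW}\\
L_\tria f&:=\sum_\mu kh_\mu f(\xi_\mu)\,\xi_\mu+\sum_\nu(kh_\nu)^{-1}f(\curl\phi_\nu)\curl\phi_\nu.\label{defL}
\end{align}
The inner sum in \eqref{defW} runs over the edges at $z$. Since $w^z_{-j}=-w^z_j$,
\begin{equation}\label{skew}
f(W\tilde f)=-\tilde f(Wf)\qquad(f,\tilde f\in\RT').
\end{equation}

The operator $L$ is described by the mesh-dependent norm
\[
\tn v^2:=\min\big\{k^{-1}\|h^{-1/2}r\|^2+k\|h^{-1/2}\phi\|^2:\ v=r+\curl\phi,\ r\in\RT,\ \phi\in\Ss\big\}.
\]

\begin{lemma}\label{lem:L}
For $u,v\in\RT$ and $f\in\RT'$,
\begin{align}
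\|v\|_{X_k}&\lesssim\tn v,&|b(u,v)|&\lesssim\|u\|_{X_k}\tn v,\label{L1}\\
\tn{Lf}&\lesssim f(Lf)^{1/2},&|f(v)|&\lesssim f(Lf)^{1/2}\tn v.\label{L2}
\end{align}
In particular, $\|L\|_{\cL(\RT',\RT)}\lesssim1$.
\end{lemma}
\begin{proof}
Let $v=r+\curl\phi$. The first bound in \eqref{L1} follows from \eqref{inv1}, \eqref{curlbound} and $k\|r\|^2\lesssim k^{-1}\|h^{-1/2}r\|^2$. By \eqref{parts},
\[
|b(u,v)|\le\|h^{1/2}u\|\,\|h^{-1/2}r\|+\|h^{1/2}\dv u\|\,\|h^{-1/2}\phi\|,
\]
and \eqref{inv2} gives the second bound.

For $r=\sum c_\mu\xi_\mu$ and $\phi=\sum d_\nu\phi_\nu$, the expression that is minimized in $\tn v^2$ is equivalent to $\sum(kh_\mu)^{-1}c_\mu^2+\sum kh_\nu d_\nu^2$. Inserting the coefficients from \eqref{defL} gives the first bound in \eqref{L2}, and the Cauchy--Schwarz inequality gives the second. Finally, $\|Lf\|_{X_k}^2\lesssim f(Lf)\le\|f\|_{\RT'}\|Lf\|_{X_k}$.
\end{proof}

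The next two theorems concern $W$. The first says that it is uniformly bounded. The second says that it inverts the pairing $b$, up to an error that $L$ controls. We use the averages
\[
\delta_e:=\tfrac12(\delta_{T_e^+}+\delta_{T_e^-}),\qquad\delta_z:=\frac1{m_z}\sum_{T\subset\omega_z}\delta_T,\qquad Pg:=\sum_z\langle g,\delta_z\rangle\lambda_z .
\]

\begin{theorem}\label{thm:W}
For $g\in L_2(\Gamma)$, $F\in L_2(\Gamma)^3$ and $f\in\RT'$,
\begin{gather}
W\langle g,\dv\cdot\rangle=\curl Pg,\qquad\langle\dv Wf,g\rangle=-f(\curl Pg),\label{commute}\\
\|W\langle F,\cdot\rangle\|\lesssim\|F\|.\label{WL2}
\end{gather}
Moreover, $\|W\|_{\cL(\RT',\RT)}\lesssim1$.
\end{theorem}
\begin{proof}
The difference $w^z_j-w^z_{j-1}$ equals $\frac12-\frac1{m_z}$ for $j\equiv0$ and $j\equiv1$, and $-\frac1{m_z}$ otherwise. Summation by parts therefore gives
\begin{equation}\label{sawtooth}
\sum_jw^z_{i-j}\langle g,\dv\psi_{e_j}\rangle=\sum_j(w^z_{i-j}-w^z_{i-j-1})\langle g,\delta_{T_j}\rangle=\langle g,\delta_{e_i}-\delta_z\rangle .
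\end{equation}
An edge $e$ from $z$ to $z'$ occurs in \eqref{defW} once with each orientation. So the coefficient of $\psi_e$ in $W\langle g,\dv\cdot\rangle$ is
\[
\langle g,\delta_e-\delta_z\rangle-\langle g,\delta_e-\delta_{z'}\rangle=(Pg)(z')-(Pg)(z).
\]
This proves the first identity in \eqref{commute}, and the second follows by \eqref{skew}. The bound \eqref{WL2} is a consequence of $|w_j^z|\le\frac12$, $\|\psi_e\|\eqsim1$ and the bounded valences.

We have $\|Pg\|\lesssim\|g\|$. For $g\in H^1(\Gamma)$ it holds that $\langle g,\dv\cdot\rangle=-\langle\nabla g,\cdot\rangle$, so that $\|\nabla Pg\|\lesssim\|\nabla g\|$ by \eqref{commute} and \eqref{WL2}. By interpolation, $P$ is uniformly bounded on $H^{1/2}(\Gamma)$.

Now write a given $f\in\RT'$ as $Eu$. Then $f=\langle g,\dv\cdot\rangle+\langle F,\cdot\rangle$ with $g:=k^{-1}V_0\dv u$ and $F:=kV_0u$, and
\[
k\|g\|_{1/2}^2+k^{-1}\|F\|_{1/2}^2\eqsim\|u\|_{X_k}^2=\|f\|_{\RT'}^2 .
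\]
We have $Wf=\curl Pg+y$ with $y:=W\langle F,\cdot\rangle$. By \eqref{curlbound}, $\|\curl Pg\|_{X_k}^2\lesssim k\|g\|_{1/2}^2$. Furthermore $\|y\|\lesssim\|F\|$, and
\[
|\langle\dv y,\varphi\rangle|=|\langle F,\curl P\varphi\rangle|\lesssim\|F\|_{1/2}\|\varphi\|_{1/2}\qquad(\varphi\in H^{1/2}(\Gamma)).
\]
Hence $\|y\|_{X_k}^2\lesssim(k^{-1}+k)\|F\|_{1/2}^2\lesssim k^{-1}\|F\|_{1/2}^2$.
\end{proof}

The operator $Q$ in the next theorem need not reproduce locally constant vector fields. On a locally divergence-free field, however, its error is the $\curl$ of a locally determined potential, and that is enough.

\begin{theorem}\label{thm:defect}
For $v\in\RT$, the field $Qv:=W\big(b(v,\cdot)\big)$ satisfies $\tn{v-Qv}\lesssim\|v\|_{X_k}$.
\end{theorem}
\begin{proof}
We will write $v-Qv=r+\curl\phi$ with $r\in\RT$ and $\phi\in\Ss$ such that, for all $T\in\tria$,
\begin{equation}\label{local}
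\|\phi\|_{L_2(T)}\lesssim h_T\|v\|_{L_2(\omega_T)},\qquad\|r\|_{L_2(T)}\lesssim h_T\|\dv v\|_{L_2(\omega_T)}.
\end{equation}
Then $\tn{v-Qv}^2\lesssim k^{-1}\|h^{1/2}\dv v\|^2+k\|h^{1/2}v\|^2$, and \eqref{inv2} completes the proof. We repeatedly use a consequence of scaling in two dimensions: on a connected union of a bounded number of triangles, the oscillation of $p\in\Ss$ is equivalent to the $L_2$-norm of $\curl p$.

For each vertex $z$, Lemma~\ref{lem:patch}(b) gives a $p_z\in\Ss$ such that $r_z:=v-\curl p_z$ satisfies
\[
\|r_z\|_{L_2(\omega_z)}\lesssim h_z\|\dv v\|_{L_2(\omega_z)}\lesssim\|v\|_{L_2(\omega_z)}.
\]
Adding a constant, we arrange that $\langle p_z,\delta_z\rangle=0$. Then $p_z$ has a zero in $\omega_z$, and so $\|p_z\|_{L_\infty(\omega_z)}\lesssim\|v\|_{L_2(\omega_z)}$. With $I$ the Lagrange interpolator onto $\Ss$, we set
\[
\phi:=I\sum_z\lambda_zp_z,\qquad r:=v-Qv-\curl\phi .
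\]
The first bound in \eqref{local} follows.

For the second bound, fix $T$ and put $\varrho:=h_T\|\dv v\|_{L_2(\omega_T)}$. In the rest of the proof, $z$ and $z'$ are vertices of $T$. Set $c_z:=\langle p_z,\delta_T\rangle$ and $q:=\sum_zc_z\lambda_z$, and let $e$ be the edge from $z$ to $z'$. On $T_e^+\cup T_e^-\subset\omega_z\cap\omega_{z'}$ we have $\curl(p_z-p_{z'})=r_{z'}-r_z$. Therefore
\begin{equation}\label{osc}
\|(p_z-c_z)-(p_{z'}-c_{z'})\|_{L_\infty(T_e^+\cup T_e^-)}\lesssim\varrho .
\end{equation}

For each edge $e_j$ at $z$, \eqref{parts} gives
\[
b(v,\psi_{e_j})=\langle p_z,\dv\psi_{e_j}\rangle+b(r_z,\psi_{e_j})=\langle p_z,\dv\psi_{e_j}\rangle+\mathcal O(\varrho),
\]
and likewise at $z'$. By \eqref{sawtooth}, the normalization of $p_z$ and $p_{z'}$, and \eqref{osc}, the flux of $Qv$ through $e$ is
\[
\langle p_z-p_{z'},\delta_e\rangle+\mathcal O(\varrho)=c_z-c_{z'}+\mathcal O(\varrho).
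\]
The flux of $\curl q$ through $e$ is $c_{z'}-c_z$. Both fields are of lowest order, so we conclude that $\|Qv+\curl q\|_{L_2(T)}\lesssim\varrho$.

Now keep $z'$ fixed. On $T$ we have
\[
\phi-q-(p_{z'}-c_{z'})=I\sum_z\lambda_z\big((p_z-c_z)-(p_{z'}-c_{z'})\big),
\]
which is $\mathcal O(\varrho)$ in $L_\infty(T)$ by \eqref{osc}. So each of the three terms in
\[
r=r_{z'}-(Qv+\curl q)-\curl(\phi-q-p_{z'})
\]
is $\mathcal O(\varrho)$ in $L_2(T)$.
\end{proof}

By \eqref{bbound}, $|b(v,w)|\lesssim k^{-1}\|v\|_{X_k}\|w\|_{X_k}$. The next lemma shows that the factor $k^{-1}$ is due only to the topology of $\Gamma$.

\begin{lemma}\label{lem:lift}
There is a linear map $R$ from the functions in $\QQ$ with mean zero into $\RT$ such that $\dv Rg=g$ and $\|Rg\|\lesssim\|g\|_{-1/2}$. The space $\NN:=\curl\Ss\oplus\ran R$ has codimension $2\gen$ in $\RT$, and
\[
|b(v,w)|\lesssim\|v\|_{X_k}\|w\|_{X_k}\qquad(v\in\RT,\ w\in\NN).
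\]
\end{lemma}
\begin{proof}
Let $p\in H^1(\Gamma)/\R$ solve $\langle\nabla p,\nabla\varphi\rangle=\langle g,\varphi\rangle$ for all $\varphi\in H^1(\Gamma)$, and put $y:=-W\langle\curl p,\cdot\rangle$. By Theorem~\ref{thm:W}, $\|y\|\lesssim\|g\|_{-1}$ and $\langle\dv y,\varphi\rangle=\langle g,P\varphi\rangle$. With $\pi$ the $L_2(\Gamma)$-orthogonal projector onto $\QQ$, it follows that
\[
g-\dv y=\sum_z\big(\pi(\lambda_zg)-\langle g,\lambda_z\rangle\delta_z\big).
\]
The term for $z$ is supported in $\omega_z$, has mean zero, and has norm $\lesssim\|g\|_{L_2(\omega_z)}$. Let $r_z$ be its lifting from Lemma~\ref{lem:patch}(a), and set $Rg:=y+\sum_zr_z$. Then $\dv Rg=g$, and $\|Rg\|\lesssim\|g\|_{-1}+\|hg\|\lesssim\|g\|_{-1/2}$ by \eqref{inv2}.

We have $\dim\NN=\dim\Ss+\dim\QQ-2$. Counting degrees of freedom shows that $\dim\Ss-\dim\RT+\dim\QQ$ is the Euler characteristic $2-2\gen$. This gives the codimension.

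For $w\in\NN$, the field $w-R\dv w$ is in $\curl\Ss$. By \eqref{parts}, its pairing with $v$ depends only on $\dv v$. Thus
\[
b(v,w)=b(v,R\dv w)+b(R\dv v,w-R\dv w).
\]
Now \eqref{bbound} gives $|b(v,w)|\lesssim\|v\|_X\|\dv w\|_{-1/2}+\|\dv v\|_{-1/2}\|w\|_X$. It remains to use $\|\cdot\|_X\lesssim k^{-1/2}\|\cdot\|_{X_k}$ and $\|\dv\cdot\|_{-1/2}\le k^{1/2}\|\cdot\|_{X_k}$.
\end{proof}

Recall that $\beta=1$ for $\gen=0$, and $\beta=\max(1,k^{-1})$ for $\gen>0$.

\begin{theorem}\label{thm:main}
For all $\tria\in\bbT$ and $k\in(0,\bar k]$, the operator $J_\tria$ is in $\Lis(\RT_\tria',\RT_\tria)$, with
\[
\|J_\tria\|\lesssim1,\qquad\|J_\tria^{-1}\|\lesssim\beta .
\]
Moreover, $\|f\|_{\RT'}\lesssim\|J_\tria f\|_{X_k}$ whenever $J_\tria f\in\NN$.
\end{theorem}
\begin{proof}
The bound on $\|J\|$ follows from Lemma~\ref{lem:L} and Theorem~\ref{thm:W}. Let $f\in\RT'$. Because $W$ is skew-symmetric,
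\begin{equation}\label{sym}
f(Lf)=f(Jf)\le\|f\|_{\RT'}\|Jf\|_{X_k}.
\end{equation}
For the same reason, $f(Qv)=-b(v,Wf)$ for $v\in\RT$. Hence
\[
f(v)=-b(v,Jf)+b(v,Lf)+f(v-Qv).
\]
By Lemma~\ref{lem:L} and Theorem~\ref{thm:defect}, the last two terms are bounded by a multiple of $f(Lf)^{1/2}\|v\|_{X_k}$. By \eqref{bbound} and Lemma~\ref{lem:lift}, the first term is bounded by a multiple of $\beta\|v\|_{X_k}\|Jf\|_{X_k}$, where $\beta$ can be replaced by $1$ if $Jf\in\NN$. With \eqref{sym} we arrive at
\[
\|f\|_{\RT'}\lesssim\beta\|Jf\|_{X_k}+\|f\|_{\RT'}^{1/2}\|Jf\|_{X_k}^{1/2}.
\]
Young's inequality gives both lower bounds. As $\dim\RT'=\dim\RT<\infty$, the operator $J$ is invertible.
\end{proof}

\begin{corollary}\label{cor}
Let $k$ be fixed, or let $\gen=0$. If $A_\tria\in\Lis(\RT_\tria,\RT_\tria')$ uniformly, then $\kappa_S(\bm J_\tria\bm A_\tria)$ is uniformly bounded. If in addition $A_\tria$ is symmetric and uniformly coercive, then $\bm J_\tria\bm A_\tria\bm J_\tria^\top$ is a symmetric positive definite uniform preconditioner for $\bm A_\tria$.
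\end{corollary}
\begin{proof}
Apply \eqref{kappa} to $J_\tria$ and to $J_\tria A_\tria J_\tria'$.
\end{proof}

\begin{remark}
The second statement is the direct counterpart of the result of \cite{SvV21}. It applies, for instance, to the EFIE with a fixed imaginary wavenumber, multiplied by $\pm i$. For that problem, conjugate gradients converges at a mesh-independent rate using only $\bm A_\tria$ and $\bm J_\tria$.
\end{remark}

\begin{remark}
For $\gen>0$, the factor $\beta$ in Theorem~\ref{thm:main} cannot be improved. Fix $\tria$, and take an $f$ that vanishes on $\curl\Ss$ but not on all divergence-free fields in $\RT$. Then $\|f\|_{\RT'}$ grows like $k^{-1/2}$ as $k\to0$. On the other hand, $\dv Wf=0$ by \eqref{commute} and $Lf=\mathcal O(k)$, so that $\|Jf\|_{X_k}=\mathcal O(k^{1/2})$.
\end{remark}

\subsubsection{Implementation}
Fix an orientation of each edge. Let $(\bm\Lambda_\tria)_{ez}$ be $1$ if $e$ ends in $z$, $-1$ if $e$ starts in $z$, and $0$ otherwise. For $\ell=1$ and the basis $\{\psi_e\}$, the matrix of $J_\tria$ is then \eqref{Jmatrix}.

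For general $\ell$, let the columns of $\bm I_\tria$ and $\bm C_\tria$ contain the coefficients of the $\psi_e$ and of the $\curl\phi_\nu$, respectively, in the basis $\{\xi_\mu\}$. Then
\[
\bm J_\tria=\bm I_\tria\bm W_\tria\bm I_\tria^\top+\diag(kh_\mu)+\bm C_\tria\diag\big((kh_\nu)^{-1}\big)\bm C_\tria^\top .
\]
The number of nonzero entries per row is uniformly bounded, so assembly and application have linear cost. The freedom in the choice of $h_\mu$ and $h_\nu$ allows each of the two diagonal matrices to be multiplied by a fixed positive constant.

\section{Convergence of GMRES}\label{sec:gmres}
A bound on $\kappa_S$ does not by itself bound the number of GMRES iterations. We will show that, up to a uniformly compact term, the preconditioned operator is the product of an invertible self-adjoint operator and a coercive one. Sign-flip operators and uniformly decaying singular values are used for a similar purpose in \cite{NCL26}, which builds on \cite{Ble21}.

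We complexify all spaces and extend the scalar products sesquilinearly. For a sesquilinear form $a$ with Galerkin operator $A_\tria$, we define operators on the Hilbert space $(\RT,\|\cdot\|_{X_k})$ by
\[
(\hat Au,v)_{X_k}:=a(u,v),\qquad\hat W:=WE,\qquad\hat L:=LE,\qquad\hat J:=\hat W+\hat L .
\]
Then $\hat W^*=-\hat W$, $\hat L^*=\hat L$ and $\|\hat A^{-1}\|=\|A_\tria^{-1}\|$. The matrix of $\hat J\hat A$ is $\bm J_\tria\bm A_\tria$.

Let $\Pi$ be the orthogonal projector onto $\ZZ:=\{v\in\RT:\dv v=0\}$. We set $\Pi^\perp:=\Id-\Pi$ and $\Theta:=\Pi^\perp-\Pi$, so that $\Theta=\Theta^*=\Theta^{-1}$. Since $(u,v)_{X_k}=k(u,v)_{-1/2}$ for $v\in\ZZ$, the projector $\Pi$ is also orthogonal for $(\cdot,\cdot)_{-1/2}$. Consequently,
\begin{equation}\label{Pi}
\|\Pi u\|_{X_k}\le k^{1/2}\|u\|_{-1/2},\qquad\|\Pi^\perp u\|_{-1/2}\le\|R\dv u\|_{-1/2}.
\end{equation}

We call a family of operators $K$, indexed by $\tria$ and $k$, \emph{uniformly compact} if its singular values satisfy $\sigma_j(K)\le\varepsilon_j$ for a single sequence $\varepsilon_j\downarrow0$. This property is preserved under sums, adjoints, and products with uniformly bounded operators. By the min--max principle, it holds whenever
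\begin{equation}\label{criterion}
\|Ku\|\lesssim\sum_i\|\mathcal C_iM_iu\|
\end{equation}
for finitely many fixed compact operators $\mathcal C_i$ between Hilbert spaces, and uniformly bounded linear maps $M_i$.

\begin{proposition}\label{prop:S}
We have $\hat J\Theta=S+K$, where $S=S^*$, $\|S\|+\|S^{-1}\|\lesssim1$, and $K$ is uniformly compact.
\end{proposition}
\begin{proof}
A direct computation gives
\[
\tfrac12\big(\hat J\Theta-(\hat J\Theta)^*\big)=\Pi^\perp\hat W\Pi^\perp-\Pi\hat W\Pi+\Pi\hat L\Pi^\perp-(\Pi\hat L\Pi^\perp)^* .
\]
We show that this operator is uniformly compact. All operators involved are real, so it suffices to estimate them on real $u$.

The functional $f:=E\Pi^\perp u$ vanishes on $\ZZ$, and so equals $\langle g,\dv\cdot\rangle$ for some $g\in\QQ$. By \eqref{commute}, $Wf\in\ZZ$, which shows that $\Pi^\perp\hat W\Pi^\perp=0$. For this $f$ the second sum in \eqref{defL} vanishes, so that
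\[
\|\hat L\Pi^\perp u\|^2\eqsim\sum_\mu k^2h_\mu^2f(\xi_\mu)^2\lesssim kf(Lf)\lesssim k\|u\|_{X_k}^2 .
\]
Next, $E\Pi u=\langle kV_0\Pi u,\cdot\rangle$, so \eqref{WL2} gives $\|\hat W\Pi u\|\lesssim k\|\Pi u\|_{-1/2}\le k^{1/2}\|u\|_{X_k}$. Thus $\hat L\Pi^\perp$ and $\hat W\Pi$ are uniformly bounded as maps into $L_2(\Gamma)^3$, which is compactly embedded in $H^{-1/2}(\Gamma)^3$. By \eqref{Pi} and \eqref{criterion}, $\Pi\hat L\Pi^\perp$ and $\Pi\hat W\Pi$ are uniformly compact.

So $\hat J\Theta$ differs from its self-adjoint part $S_0$ by a uniformly compact operator. By Lemma~\ref{lem:lift} and Theorem~\ref{thm:main}, there is a $c\eqsim1$ with $\|\hat J\Theta u\|_{X_k}\ge2c\|u\|_{X_k}$ on a subspace of codimension $2\gen$. Hence $\|S_0u\|_{X_k}\ge c\|u\|_{X_k}$ on a subspace of uniformly bounded codimension. This codimension bounds the number of eigenvalues of $S_0$ in $(-c,c)$, counted with multiplicity. Replacing these eigenvalues by $c$ gives $S$.
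\end{proof}

In the next lemma, the effect of a finite rank perturbation is removed by multiplying the resolvent by a determinant. This is in the spirit of \cite{Nev93}.

\begin{lemma}\label{lem:poly}
For $\gamma\ge1$ and a sequence $\varepsilon_j\downarrow0$, there is a constant $c$ with the following property. Let $G=SC+K$ be an invertible operator on a finite-dimensional complex Hilbert space $H$, where
\[
S=S^*,\quad\|S\|,\|S^{-1}\|,\|C\|\le\gamma,\quad|(Cu,u)|\ge\gamma^{-1}\|u\|^2\ \ (u\in H),\quad\sigma_j(K)\le\varepsilon_j .
\]
Then for each $\epsilon\in(0,1]$ there is a polynomial $p$ with
\[
p(0)=1,\qquad\|p(G)\|\le\epsilon,\qquad\deg p\le c\log\big((2+\|G^{-1}\|)/\epsilon\big).
\]
\end{lemma}
\begin{proof}
In this proof, constants depend only on $\gamma$ and $(\varepsilon_j)$. The numerical range of $C$ is convex. After multiplying $G$, $C$ and $K$ by a number of modulus one, we may therefore assume that $\operatorname{Re}(Cu,u)\ge\gamma^{-1}\|u\|^2$. For $t\in\R$, the operator $C-itS^{-1}$ satisfies the same inequality. With $\delta:=(4\gamma^2)^{-1}$, we obtain
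\[
\|(SC-it)u\|=\|S(C-itS^{-1})u\|\ge4\delta\|u\|.
\]

Choose $m\ge1$ with $\varepsilon_{m+1}\le\delta$. Truncating the singular value decomposition of $K$, we write $G=G_0+U_1U_2$ with $U_2\colon H\to\C^m$, $U_1\colon\C^m\to H$, and
\[
\|G_0-SC\|\le\delta,\qquad\|U_1\|\le1,\qquad\|U_2\|\le\varepsilon_1 .
\]
Let $\Sigma:=\{\zeta\in\C:|\zeta|\le\gamma^2+1,\ |\operatorname{Re}\zeta|\ge\delta\}$, and let $D$ be the closure of its complement. For $\zeta\in D$, the resolvent $Y(\zeta):=(\zeta-G_0)^{-1}$ exists and has norm at most $(2\delta)^{-1}$. We set
\[
B:=\Id-U_2YU_1,\qquad d:=\det B,\qquad F:=dY+YU_1\operatorname{adj}(B)U_2Y .
\]
As $B$ is an $m\times m$ matrix, $d$ and $F$ are bounded by a constant on $D$. They are holomorphic in a neighbourhood of $D$. By the Woodbury identity, $F(\zeta)=d(\zeta)(\zeta-G)^{-1}$ for large $|\zeta|$, and $B(0)^{-1}=\Id-U_2G^{-1}U_1$. The latter shows that
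\begin{equation}\label{d0}
|d(0)|\ge(1+\varepsilon_1\|G^{-1}\|)^{-m}.
\end{equation}

The complement of $\Sigma$ is connected and contains $0$. Runge's theorem, applied to $1/\zeta$, gives a polynomial $p_0$, depending only on $\gamma$, with $p_0(0)=1$ and $|p_0|\le\frac12$ on $\Sigma$. Let $q_j$ be the polynomial part of the Laurent expansion of $p_0^jd$ at infinity. Its degree is at most $j\deg p_0$. For large $\rho$, Cauchy's theorem gives
\begin{align*}
q_j(G)&=\frac1{2\pi i}\oint_{|\zeta|=\rho}p_0^jF\,\mathrm d\zeta=\frac1{2\pi i}\oint_{\partial\Sigma}p_0^jF\,\mathrm d\zeta,\\
q_j(0)&=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{p_0^jd}{\zeta}\,\mathrm d\zeta=d(0)+\frac1{2\pi i}\oint_{\partial\Sigma}\frac{p_0^jd}{\zeta}\,\mathrm d\zeta .
\end{align*}
So $\|q_j(G)\|+|q_j(0)-d(0)|\le c_12^{-j}$ for a constant $c_1$. Take the smallest $j\ge0$ with $c_12^{-j}\le\frac\epsilon2|d(0)|$, and $p:=q_j/q_j(0)$. The bound on the degree follows from \eqref{d0}.
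\end{proof}

\subsection{The EFIE}
Let $u\in\RT$ be the Galerkin solution for some right-hand side $\bm f$. Let $u_j\in\RT$ be the iterates of unrestarted GMRES for $\bm J_\tria\bm A_\tria\bm u=\bm J_\tria\bm f$, with an arbitrary $u_0$.

\begin{theorem}\label{thm:efie}
Let $\tria\in\bbT$ and $k\in(0,\bar k]$ be such that the Galerkin operator $A_\tria$ of \eqref{efie} is invertible, and put $\alpha:=\max(1,\|A_\tria^{-1}\|)$. Then
\[
\kappa_S(\bm J_\tria\bm A_\tria)\lesssim\alpha\beta .
\]
For $\epsilon\in(0,\frac12]$ we have $\|u-u_j\|_{X_k}\le\epsilon\|u-u_0\|_{X_k}$ for all $j\ge j_\epsilon$, where
\begin{align*}
j_\epsilon&\lesssim\log(\alpha\beta/\epsilon)&&\text{if GMRES uses $(\cdot,\cdot)_{X_k}$,}\\
j_\epsilon&\lesssim\log(\alpha/\epsilon)+|\log(kh_{\min})|&&\text{if GMRES uses the Euclidean scalar product.}
\end{align*}
Moreover, there is a $k_0\gtrsim1$ such that $A_\tria$ is invertible, with $\alpha\le2$, for all $\tria\in\bbT$ and $k\le k_0$.
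\end{theorem}
\begin{proof}
The kernel of $V_k-V_0$ is $\frac{ik}{4\pi}\int_0^1e^{ikt|x-y|}\,\mathrm dt$. This kernel and its first derivatives are $\mathcal O(k)$, and its second derivatives are $\mathcal O(k|x-y|^{-1})$. By Schur's test, all of these define operators on $L_2(\Gamma)$ of norm $\mathcal O(k)$. Writing an element of $H^{-1}(\Gamma)$ as $g+\dv F$ with square integrable $g$ and $F$, we infer that $\|V_k-V_0\|_{\cL(H^{-1}(\Gamma),H^1(\Gamma))}\lesssim k$.

Since $(\Theta v,w)_{X_k}=(v,w)_{X_k}-2k(\Pi v,w)_{-1/2}$, we have
\begin{multline*}
a_k(v,w)-(\Theta v,w)_{X_k}=-2k(\Pi^\perp v,w)_{-1/2}\\
+k^{-1}\langle(V_k-V_0)\dv v,\dv w\rangle-k\langle(V_k-V_0)v,w\rangle .
\end{multline*}
With \eqref{Pi}, this gives
\[
\|(\hat A-\Theta)v\|_{X_k}\lesssim k\big(\|k^{-1/2}R\dv v\|_{-1/2}+\|k^{-1/2}\dv v\|_{-1}+\|k^{1/2}v\|_{-1}\big).
\]
The three arguments on the right are bounded by a multiple of $\|v\|_{X_k}$ in $L_2$, $H^{-1/2}$ and $H^{-1/2}$, respectively. By \eqref{criterion}, $\hat A-\Theta$ is uniformly compact, and its norm is $\mathcal O(k)$. This proves the last statement. It also shows that $\|A_\tria\|\lesssim1$, so the bound on $\kappa_S$ follows from \eqref{kappa} and Theorem~\ref{thm:main}.

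By Proposition~\ref{prop:S}, $G:=\hat J\hat A=\hat J\Theta+\hat J(\hat A-\Theta)$ satisfies the hypotheses of Lemma~\ref{lem:poly} uniformly, with $C=\Id$. Moreover, $\|G\|\lesssim1$ and $\|G^{-1}\|\lesssim\alpha\beta$. Let $p$ be any polynomial of degree at most $j$ with $p(0)=1$. If the residual is minimized in $\|\cdot\|_{X_k}$, then
\begin{equation}\label{gmres}
\|u-u_j\|_{X_k}\le\|G^{-1}\|\,\|p(G)\|\,\|G\|\,\|u-u_0\|_{X_k}.
\end{equation}
Lemma~\ref{lem:poly}, with $\epsilon/(\|G\|\|G^{-1}\|)$ in place of $\epsilon$, gives the first bound on $j_\epsilon$.

By Lemma~\ref{lem:inverse}, the coefficient vector $\bm v$ of $v\in\RT$ satisfies
\[
kh_{\min}|\bm v|^2\lesssim\|v\|_{X_k}^2\lesssim(kh_{\min})^{-1}|\bm v|^2 .
\]
So for Euclidean GMRES, \eqref{gmres} holds with an additional factor $\mathcal O((kh_{\min})^{-1})$. Since also $\beta\lesssim(kh_{\min})^{-1}$, the second bound follows in the same way.
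\end{proof}

\begin{remark}
Orthogonalization in $(\cdot,\cdot)_{X_k}$ requires the matrix of the static form \eqref{norm}. Euclidean GMRES needs nothing but $\bm A_\tria$ and $\bm J_\tria$, and the mesh size enters its bound only through an additive term. We do not claim that the Euclidean condition number of $\bm J_\tria\bm A_\tria$ is bounded.
\end{remark}

\subsection{Other Maxwell boundary integral equations}
Let $\mathsf R\in\cL(X,X)$ satisfy $\dv\mathsf Rv=\dv v$, and be compact as a map into $H^{-1/2}(\Gamma)^3$. The standard example is the projector onto the regular component in the splitting of \cite{BH03}, whose kernel consists of the divergence-free fields. Set $\Xi:=2\mathsf R-\Id$. On $X^N$ and $\RT^N$, the operators introduced so far act componentwise.

\begin{theorem}\label{thm:garding}
Fix $k\in(0,\bar k]$ and $N\ge1$. Let $a$ be a bounded sesquilinear form on $X^N$ such that, for some compact sesquilinear form $c$ and some $c_0>0$,
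\begin{equation}\label{garding}
|a(v,\Xi v)+c(v,v)|\ge c_0\|v\|_X^2\qquad(v\in X^N).
\end{equation}
Let $\tria\in\bbT$ be such that the Galerkin operator $A_\tria$ of $a$ on $\RT_\tria^N$ is invertible, and put $\alpha:=\max(1,\|A_\tria^{-1}\|)$. Then the bounds on $\kappa_S$ and $j_\epsilon$ from Theorem~\ref{thm:efie} hold for the preconditioner $\diag(\bm J_\tria,\dots,\bm J_\tria)$. The constants now also depend on $k$, $N$, $a$, $c$, $c_0$ and $\mathsf R$.
\end{theorem}
\begin{proof}
Define $C$ on $\RT^N$ by $(Cv,w)_{X_k}:=a(v,\Xi w)+c(v,w)$. It is uniformly bounded, and $|(Cv,v)_{X_k}|\gtrsim\|v\|_{X_k}^2$. The operator $K:=\Theta\hat A-C$ is given by
\[
(Kv,w)_{X_k}=a(v,(\Theta-\Xi)w)-c(v,w).
\]
The field $(\Theta-\Xi)w=2(\Pi^\perp w-\mathsf Rw)$ is divergence-free. Hence, by \eqref{Pi},
\[
\|K^*w\|_{X_k}\lesssim\|R\dv w\|_{-1/2}+\|\mathsf Rw\|_{-1/2}+\|c(\cdot,w)\|_{(X^N)'} .
\]
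By Lemma~\ref{lem:lift} and \eqref{criterion}, $K$ is uniformly compact. By Proposition~\ref{prop:S}, $\hat J\hat A=(\hat J\Theta)(\Theta\hat A)$ is then the sum of $SC$ and a uniformly compact operator. So Lemma~\ref{lem:poly} applies, and the proof is completed as that of Theorem~\ref{thm:efie}.
\end{proof}

\begin{example}
Consider a homogeneous dielectric, with interior and exterior wavenumbers $k_1,k_2>0$ and impedances $\eta_1,\eta_2>0$. With suitably normalized unknowns, the PMCHWT equation is given by the form
\[
a(u,v)=\sum_{i=1}^2\Big(\eta_ia_{k_i}(u_1,v_1)+d_{k_i}(u_2,v_1)+d_{k_i}(u_1,v_2)+\eta_i^{-1}a_{k_i}(u_2,v_2)\Big)
\]
on $X^2$, where $d_k$ is the form of the Maxwell double layer operator. It satisfies \eqref{garding} for the standard $\mathsf R$, and its Galerkin discretizations are uniformly stable on sufficiently fine meshes \cite{BHPS03,BH03}.

We recall the reason for \eqref{garding}. Up to compact forms, $a_k(\cdot,\Xi\,\cdot)$ equals $(\cdot,\cdot)_{X_k}$, and $d_k$ is Hermitian and vanishes on $\ran\mathsf R\times\ran\mathsf R$ and on $\ker\mathsf R\times\ker\mathsf R$. The remaining contribution of the $d_{k_i}$ to $a(v,\Xi v)$ is then purely imaginary. So Theorem~\ref{thm:garding} applies, with the preconditioner $\diag(\bm J_\tria,\bm J_\tria)$.
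\end{example}

\section{Manifold case}
Let $\Gamma$ now be the boundary of a bounded Lipschitz domain, given as $\chi(\hat\Gamma)$ for a polyhedral surface $\hat\Gamma$ as in Sect.~\ref{sec:construction}. We assume that $\chi$ is bi-Lipschitz, preserves the orientation, and is a smooth regular parametrization on each closed face. The triangulations of $\hat\Gamma$ are assumed to respect these faces. We transport potentials, such as the elements of $\Ss$, by composition, and tangential fields by the Piola transformation. Densities, such as the elements of $\QQ$, are transported by composition and division by the Jacobian.

All results of Sect.~\ref{sec:construction} and~\ref{sec:gmres} remain valid, with constants that also depend on $\chi$. Indeed, the transport preserves $\curl$, $\dv$, fluxes, the form $b$, and the pairing of a potential with a density. Up to equivalence it also preserves local $L_2$-norms, the $H^s$-norms of potentials, and the $H^{-s}$-norms of densities, for $s\in[0,1]$. So Lemma~\ref{lem:patch}, the first three bounds of Lemma~\ref{lem:inverse}, \eqref{commute}, \eqref{WL2}, \eqref{local} and the map $R$ carry over from $\hat\Gamma$.

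For the last bound of Lemma~\ref{lem:inverse}, we apply the given proof on $\Gamma$ to the space of Piola-transformed elementwise Raviart--Thomas fields. The estimate $\|\tilde g\|_1\lesssim\|g\|$ holds there because $\chi$ is smooth on each face. All remaining arguments use only these results and properties of general Lipschitz boundaries.

The matrix $\bm J_\tria$ can be taken identical to the one for $\hat\Gamma$. In particular, its assembly requires no quadrature on the curved panels.

\section{Conclusion}
On a closed surface, the sum of a skew-symmetric matrix determined by the mesh connectivity and a one-level smoother is an isomorphism from the dual of the Raviart--Thomas space onto that space, in the norm of $H^{-1/2}(\dv;\Gamma)$. Its bounds are uniform over all shape regular meshes. This sparse matrix is therefore a uniform preconditioner for stable discretizations of the EFIE and the PMCHWT equation, and it gives a mesh-independent convergence rate of GMRES. For the EFIE on a surface of genus zero, it also removes the low-frequency breakdown of the spectral condition number. For positive genus, the iteration bound grows only like $|\log k|$ as $k\to0$.

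Our constants depend on the polynomial degree, the shape regularity and the upper bound $\bar k$, and open surfaces are not covered. We have not carried out numerical experiments, so the size of the constants and the best scaling of the two diagonal matrices remain to be determined.

\end{document}
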